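\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bW}{\bm{W}}
\newcommand{\yopt}{\bm{y}^{\mathsf{opt}}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

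\title{A Short Convergence Proof for Approximate Newton Methods in Networks with Gradient Tracking and Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning can save communication when the agents hold similar data. Li, Cen, Chen and Chi demonstrated this with \texttt{Network-DANE}, which combines local approximate Newton steps with gradient tracking. They proved linear convergence in four theorems, for quadratic and general strongly convex losses, with and without extra averaging, by estimating the spectral radii of coupled error recursions.

This paper derives all four theorems from one short argument. Each local update is an inexact proximal step on the global loss, and the inexactness is controlled by a single scalar that contracts under mixing. Adding the two resulting inequalities shows that a potential function shrinks by the factor $\mu/(\sigma+\mu)$ per iteration, where $\mu$ is the regularization parameter and $\sigma$ is the strong convexity parameter. The proof uses only textbook convexity inequalities, and it gives a rate at least as fast as the original ones under a weaker condition on $\mu$. The same scalar yields a self-contained proof of the remaining theorem of Li et al., on \texttt{Network-SVRG} and \texttt{Network-SARAH}.
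\end{abstract}

\section{Introduction}

In distributed empirical risk minimization, a round of communication often costs much more than a local computation. DANE \cite{dane} exploits this imbalance in the master/slave setting: every agent minimizes its own loss, corrected by the global gradient and regularized by a proximal term. The more alike the local losses are, the fewer rounds it needs.

In the network setting there is no server to supply the global gradient. Li, Cen, Chen and Chi \cite{li} replaced it by an estimate that each agent maintains through gradient tracking, and showed that the resulting method, \texttt{Network-DANE}, converges linearly. Their proof compares each iteration with an iteration of master/slave DANE, derives a $3\times3$ system of error inequalities, and locates the Perron root of the system from its characteristic polynomial. The system is derived twice, for quadratic and for general losses, and the root is estimated four times. We show that none of these steps is needed.

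\subsection{Our Contributions}

\paragraph{A simpler proof.} We compare the local update with the proximal point method for the \emph{global} loss. Expanding one square in the optimality condition shows that the update contracts the optimality gap, with a gain proportional to the squared step length and a loss proportional to the squared network error (Lemma~\ref{lem:local}). Mixing does the reverse: it contracts the network error, with a loss proportional to the step length (Lemma~\ref{lem:network}). When the two inequalities are added, the gains cancel the losses. There is no auxiliary sequence, no spectral or small-gain argument, no case distinction and no appeal to another convergence theorem.

\paragraph{Performance guarantees.} The outcome is Theorem~\ref{thm:dane}. It implies Theorems~1--4 of \cite{li} with their stated constants and error metric (Corollary~\ref{cor:recover}), and it improves their complexity bounds (Table~\ref{tab}). Since Lemma~\ref{lem:network} does not depend on the local solver, it also leads to Theorem~5 of \cite{li}, which is Theorem~\ref{thm:vr} here.

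\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Losses & Mixing rate & \cite{li} & This paper\\ \hline\hline
\texttt{Network-DANE} & Quadratic & $\alpha<1$ & $\frac{\kappa(\beta/\sigma+1)}{(1-\alpha)^2}$ & $\frac{\beta/\sigma+1}{1-\alpha}+\frac{\alpha\kappa}{(1-\alpha)^2}$\\ \hline
\texttt{Network-DANE} & Strongly convex & $\alpha<1$ & $\frac{\kappa^2}{(1-\alpha)^2}$ & $\frac{\beta/\sigma+1}{1-\alpha}+\frac{\alpha\kappa}{(1-\alpha)^2}$\\ \hline
\texttt{Network-DANE} & Quadratic & $\alpha\le\frac1{2\kappa}$ & $\beta^2/\sigma^2+1$ & $\beta/\sigma+1$\\ \hline
\texttt{Network-DANE} & Strongly convex & $\alpha\le\frac1{2\kappa}$ & $\kappa(\beta/\sigma+1)$ & $\beta/\sigma+1$\\ \hline
\texttt{Network-SVRG} & Strongly convex & $\alpha\le\frac1{70\kappa}$ & $1$ & $1$\\ \hline
\texttt{Network-SARAH} & Quadratic & $\alpha\le\frac1{70\kappa}$ & $1$ & $1$\\ \hline
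\end{tabular}
\caption{Iterations needed for $\varepsilon$-accuracy, up to a factor $O(\log(1/\varepsilon))$. Here $\kappa$ is the condition number, $\beta$ is the homogeneity parameter, and $\alpha$ is the mixing rate per iteration. The last two rows assume $\beta\le\sigma/200$.}
\label{tab}
\end{table}

\subsection{Related Work}

Gradient tracking grew out of dynamic average consensus \cite{zhu,next}. Its linear convergence is usually proved through a matrix recursion \cite{qu} or the small-gain theorem \cite{nedic}. The analysis in \cite{li} takes the first route, and imports master/slave convergence theorems from \cite{fan} and \cite{cen}.

The closest work is the analysis of SONATA by Sun, Daneshmand and Scutari \cite{sonata}. SONATA admits the same local subproblem, but its tracking update also mixes the new gradient increment. That paper already obtains $O((\beta/\sigma+1)\log(1/\varepsilon))$ iterations with extra averaging, so this order of complexity is not new. We borrow two of its ideas: measuring progress by the global loss at the local iterates, and bounding the network errors by the step length. Its proof relates four sequences, needs a separate upper bound on the step length, and then closes the resulting loop of inequalities. Our proof for \texttt{Network-DANE} has two sequences, and the step length cancels. Potentials that add network errors to the objective value appear in later work on SONATA \cite{tian,chen}. Takezawa et al.\ \cite{takezawa} analyze it as a proximal method whose state is the gradient correction, as we do, assuming a small mixing rate and an exactly initialized correction. These papers cover features that we omit, such as nonsmooth terms and inexact subproblems. The theorems of \cite{li} require a different tracking update, every $\alpha<1$, and mixing weights that may be negative or nonsymmetric.

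Proximal steps with errors proportional to the step length go back to Rockafellar \cite{rock}; see also \cite{solodov}. Fan, Guo and Wang \cite{fan} interpreted DANE as an inexact proximal point method, and Jiang, Rodomanov and Stich \cite{jiang} proved a master/slave complexity linear in $\beta/\sigma$. The observation that a local SVRG epoch is ordinary SVRG on the DANE subproblem is from \cite{konecny,aide}. Our one-epoch estimates are those of Johnson and Zhang \cite{svrg} and Nguyen et al.\ \cite{sarah}, whose proofs we include.

\paragraph{Paper organization and notations.} Section~\ref{sec:setup} sets up the problem. Sections~\ref{sec:dane} and~\ref{sec:vr} state the algorithms and their guarantees, and the appendix contains the proofs. The whole proof for \texttt{Network-DANE} consists of Appendices~\ref{app:dane}, \ref{app:network} and~\ref{app:local}. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\bm 1_n$ for the all-one vector.

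\section{Problem Formulation and Preliminaries}\label{sec:setup}

\subsection{Network-Distributed Optimization}

A network of $n$ agents seeks the minimizer $\yopt\in\RR^d$ of
\[
f(\bu)=\frac1n\sum_{j=1}^n f_j(\bu),\qquad f_j(\bu)=\frac1{|\mathcal M_j|}\sum_{\bz\in\mathcal M_j}\ell(\bu;\bz),
\]
where only agent $j$ has access to the data set $\mathcal M_j$. For a stacked vector $\x=(\x_1,\dots,\x_n)\in\RR^{nd}$ with block average $\overline{\x}$, set
\[
\nabla F(\x)=\big(\nabla f_j(\x_j)\big)_{j=1}^n,\qquad \nabla f(\x)=\big(\nabla f(\x_j)\big)_{j=1}^n,\qquad \bJ\x=(\overline{\x},\dots,\overline{\x}).
\]
Thus $\bJ$ is the orthogonal projection onto the vectors with equal blocks.

\subsection{Preliminaries}

\paragraph{Mixing.} One round of communication applies a matrix $\bW\in\RR^{n\times n}$ supported on the network, with $\bW\bm1_n=\bW^\top\bm1_n=\bm1_n$ and $\alpha_0=\norm{\bW-\frac1n\bm1_n\bm1_n^\top}<1$. An iteration uses $K$ rounds. Put $\bA=\bW^K\otimes\bI_d$ and $\alpha=\alpha_0^K$. Since $\bW^K-\frac1n\bm1_n\bm1_n^\top=(\bW-\frac1n\bm1_n\bm1_n^\top)^K$, we have
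\begin{equation}\label{eq:mix}
\bA\bJ=\bJ\bA=\bJ,\qquad \norm{\bA-\bJ}\le\alpha<1 .
\end{equation}
No other property of $\bA$ is used. Note that \eqref{eq:mix} gives $\norm{\bA-\bI}\le\norm{\bA-\bJ}+\norm{\bI-\bJ}\le2$.

\paragraph{Convexity.} We recall some standard inequalities \cite[Section~2.1]{nesterov}. If $g$ is differentiable and $\sigma$-strongly convex with minimizer $\bw$, then
\begin{equation}\label{eq:sc}
\sigma^2\norm{\bu-\bw}^2\le2\sigma\big(g(\bu)-g(\bw)\big)\le\norm{\nabla g(\bu)}^2 .
\end{equation}
If $g$ is convex and $L$-smooth, then for all $\bu$ and $\bw$,
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\norm{\nabla g(\bu)-\nabla g(\bw)}^2\le g(\bu)-g(\bw)-\ip{\nabla g(\bw)}{\bu-\bw}\le\tfrac L2\norm{\bu-\bw}^2 .
\end{equation}
Take $\bu=\x_j$ and $\bw=\overline{\x}$ in \eqref{eq:smooth} and sum over $j$. The linear terms cancel, leaving
\begin{equation}\label{eq:avg}
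n\,g(\overline{\x})\le\sum_{j=1}^n g(\x_j)\le n\,g(\overline{\x})+\tfrac L2\norm{\x-\bJ\x}^2 .
\end{equation}

\section{\texttt{Network-DANE}: Algorithm and Convergence}\label{sec:dane}

\subsection{The Algorithm}

\texttt{Network-DANE} \cite[Algorithm~1]{li} starts from any $\x^{(0)}=\y^{(0)}\in\RR^{nd}$, with $\bs^{(0)}=\nabla F(\y^{(0)})$. In iteration $t\ge1$ the agents first communicate to form
\begin{equation}\label{eq:track}
\y^{(t)}=\bA\x^{(t-1)},\qquad \bs^{(t)}=\bA\bs^{(t-1)}+\nabla F(\y^{(t)})-\nabla F(\y^{(t-1)}).
\end{equation}
Each agent $j$ then computes
\begin{equation}\label{eq:local}
\x_j^{(t)}=\operatorname*{argmin}_{\bu\in\RR^d}\Big\{f_j(\bu)-\big\langle\nabla f_j(\y_j^{(t)})-\bs_j^{(t)},\bu\big\rangle+\frac\mu2\norm{\bu-\y_j^{(t)}}^2\Big\}.
\end{equation}

\subsection{Assumptions and Key Parameters}

The assumptions and the error metric are those of \cite{li}.

\begin{assumption}[strongly convex loss]\label{as:sc}
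There are $0<\sigma\le L$ such that $\sigma\bI\preceq\nabla^2f_j(\bu)\preceq L\bI$ for all $j$ and $\bu$. We write $\kappa=L/\sigma$.
\end{assumption}

\begin{assumption}[quadratic loss]\label{as:quad}
Every $f_j$ has a constant Hessian.
\end{assumption}

\begin{definition}[homogeneity parameter]
Let $\beta=\max_j\sup_{\bu}\norm{\nabla^2f_j(\bu)-\nabla^2f(\bu)}$.
\end{definition}

Both Hessians lie between $\sigma\bI$ and $L\bI$, so $\sigma+\beta\le L$. By the definition of $\beta$, the map
\[
G=\nabla F-\nabla f:\RR^{nd}\to\RR^{nd}
\]
is $\beta$-Lipschitz.

\paragraph{Metrics and convergence.} Define
\[
\err_t=\max\Big\{\sqrt n\,\norm{\overline{\y}^{(t)}-\yopt},\ \norm{\y^{(t)}-\bJ\y^{(t)}},\ L^{-1}\norm{\bs^{(t)}-\nabla f(\y^{(t)})}\Big\}.
\]
Linear convergence at rate $\rho$ means that $\err_t\le C\rho^t$ for all $t\ge1$, with $C$ independent of $t$. An iterate is $\varepsilon$-accurate if $\err_t\le\varepsilon$. As in \cite{li}, complexity bounds abbreviate $\log(C/\varepsilon)$ to $\log(1/\varepsilon)$.

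\subsection{Theoretical Guarantees of \texttt{Network-DANE}}

The following theorem is our main result. It is proved in Appendix~\ref{app:dane}.

\begin{theorem}[\texttt{Network-DANE} under strongly convex loss, arbitrary $K$]\label{thm:dane}
Let Assumption~\ref{as:sc} hold, and let
\[
\mu\ \ge\ \mu_0:=\frac{10(\sigma+\beta)}{1-\alpha}+\frac{40\,\alpha L}{(1-\alpha)^2}.
\]
Then \texttt{Network-DANE} converges linearly at the rate
\[
\rho=\sqrt{\frac{\mu}{\sigma+\mu}}\ \le\ 1-\frac{\sigma}{2(\sigma+\mu)} .
\]
In particular, it is $\varepsilon$-accurate after $O\big(\frac{\sigma+\mu}{\sigma}\log(1/\varepsilon)\big)$ iterations.
\end{theorem}

The choice $\mu=\mu_0$ gives the first four rows of Table~\ref{tab}. Larger choices give the original theorems.

\begin{corollary}[Theorems 1--4 of \cite{li}]\label{cor:recover}
Let Assumption~\ref{as:sc} hold.
\begin{enumerate}
\item[(i)] If $\sigma+\mu\ge\frac{140L}{(1-\alpha)^2}\big(\frac\beta\sigma+1\big)$, then \texttt{Network-DANE} converges linearly at a rate no larger than
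\[
\rho_1=\max\Big\{\frac{1+\theta_1}2,\ \alpha+\frac{140\kappa}{1-\alpha}\cdot\frac{\sigma+\beta}{\sigma+\mu},\ \frac{1+\alpha}2+\frac{2\beta}{\sigma+\mu}\Big\},
\]
where $\theta_1=1-\frac\sigma{\sigma+\mu}+\frac L{L+\mu}\cdot\frac{\beta^2}{(\sigma+\mu)(\sigma+\mu-\beta)}$.
\item[(ii)] If $\alpha\le\frac1{2\kappa}$ and $\sigma+\mu=360c\,\sigma\big(\frac{\beta^2}{\sigma^2}+1\big)$ with $c\ge1$, then $O\big(c(\beta^2/\sigma^2+1)\log(1/\varepsilon)\big)$ iterations give $\varepsilon$-accuracy.
\item[(iii)] If $\sigma+\mu\ge\frac{170\kappa L}{(1-\alpha)^2}$, then \texttt{Network-DANE} converges linearly at a rate no larger than
\[
\rho_2=\max\Big\{\frac{1+\theta_2}2,\ \alpha+\frac{170\kappa}{1-\alpha}\cdot\frac{L}{\sigma+\mu},\ \frac{1+\alpha}2+\frac{2\beta}{\sigma+\mu}\Big\},
\]
where $\theta_2=1-\frac\sigma{\sigma+\mu}+\frac\beta{\sigma+\mu}\sqrt{1-\big(\frac\mu{\sigma+\mu}\big)^2}$.
\item[(iv)] If $\alpha\le\frac1{2\kappa}$ and $\sigma+\mu=360c\,L\big(\frac\beta\sigma+1\big)$ with $c\ge1$, then $O\big(c\kappa(\beta/\sigma+1)\log(1/\varepsilon)\big)$ iterations give $\varepsilon$-accuracy.
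\end{enumerate}
In (ii) and (iv), $K=\lceil\log(2\kappa)/(1-\alpha_0)\rceil$ communication rounds per iteration suffice.
\end{corollary}

\begin{remark}
In \cite{li}, parts (i) and (ii) also require Assumption~\ref{as:quad}, and $c$ is implicitly a constant. The dependence on $c$ cannot be removed: for $n=1$ and $f(\bu)=\frac\sigma2\norm{\bu}^2$, each local update multiplies the iterate by exactly $\mu/(\sigma+\mu)$.
\end{remark}

\begin{remark}\label{rem:cheb}
Since only \eqref{eq:mix} is used, Chebyshev acceleration \cite{scaman} is covered too. For symmetric $\bW$ with $\alpha_0>0$, replace $\bW^K$ by $T_K(\bW/\alpha_0)/T_K(1/\alpha_0)$, where $T_K$ is the Chebyshev polynomial. Then \eqref{eq:mix} holds with $\alpha=1/T_K(1/\alpha_0)\le2e^{-K\sqrt{1-\alpha_0}}$, so $O(\log(2\kappa)/\sqrt{1-\alpha_0})$ rounds per iteration suffice.
\end{remark}

\section{Generalizing the Analysis to Variance Reduction}\label{sec:vr}

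\texttt{Network-SVRG/SARAH} \cite[Algorithm~3]{li} keeps \eqref{eq:track} and replaces \eqref{eq:local} by $S$ stochastic steps of size $\delta$. Agent $j$ sets $\bu^0=\y_j^{(t)}$ and $\bv^0=\bs_j^{(t)}$. For $k=1,\dots,S$, it draws a fresh uniform sample $\bz\in\mathcal M_j$ and computes
\[
\bu^k=\bu^{k-1}-\delta\bv^{k-1},\qquad
\bv^k=\begin{cases}\nabla\ell(\bu^k;\bz)-\nabla\ell(\bu^0;\bz)+\bv^0&\text{(SVRG)},\\ \nabla\ell(\bu^k;\bz)-\nabla\ell(\bu^{k-1};\bz)+\bv^{k-1}&\text{(SARAH)}.\end{cases}
\]
It then sets $\x_j^{(t)}=\bu^k$ for a uniformly random $k\in\{1,\dots,S\}$. The next theorem is proved in Appendix~\ref{app:vr}.

\begin{theorem}[Theorem 5 of \cite{li}]\label{thm:vr}
Let Assumption~\ref{as:sc} hold, and let every $\ell(\cdot;\bz)$ be convex and $L$-smooth. For \texttt{Network-SARAH}, let Assumption~\ref{as:quad} hold as well. If
\[
\beta\le\frac\sigma{200},\qquad\alpha\le\frac1{70\kappa},\qquad0<\delta\le\frac1{100L},\qquad S\ge\frac{40}{\sigma\delta},
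\]
then both algorithms satisfy $\EE[\err_t^2]\le C(5/6)^t$ for all $t\ge1$, with $C$ independent of $t$. Hence they are $\varepsilon$-accurate in expectation after $O(\log(1/\varepsilon))$ iterations, and $K=\lceil\log(70\kappa)/(1-\alpha_0)\rceil$ rounds per iteration suffice.
\end{theorem}

The statement in \cite{li} leaves $\delta$, $S$ and the constant in $\alpha\asymp1/\kappa$ unspecified. Its proof takes $\alpha=1/(70\kappa)$, $\delta\asymp1/L$ and $S\asymp\kappa$. Theorem~\ref{thm:vr} allows the same $\alpha$ and the same orders of $\delta$ and $S$. Remark~\ref{rem:cheb} applies here too.

\section{Conclusions}

The linear convergence of \texttt{Network-DANE} follows from adding a descent inequality for inexact proximal steps to a contraction inequality for the network error. The network and the dissimilarity of the data determine only how large $\mu$ must be. Above that threshold, the iteration bound has the same order as for the exact proximal point method on the global loss. We have not tried to optimize the constants or the dependence of the threshold on $1-\alpha$.

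\appendix

\section{Proofs of Theorem~\ref{thm:dane} and Corollary~\ref{cor:recover}}\label{app:dane}

Throughout the appendix, $\x,\y,\bs$ denote the iterates at a time $t\ge1$, and a superscript $+$ refers to time $t+1$. By \eqref{eq:mix} and \eqref{eq:track}, $\bJ\y^+=\bJ\x$. Let $p=(1-\alpha)/2$, and define the optimality gap and the network error by
\[
\Phi(\x)=\sum_{j=1}^n\big(f(\x_j)-f(\yopt)\big),\qquad
r=\norm{\bh}+\frac{2L}p\norm{\y-\bJ\y},\quad\text{where }\ \bh=\bs-\nabla F(\y)+G(\bJ\y).
\]
We need one lemma for communication and one for local computation. They are proved in Appendices~\ref{app:network} and~\ref{app:local}.

\begin{lemma}\label{lem:network}
Let Assumption~\ref{as:sc} hold. However the points $\x^{(t)}$ are chosen, the updates \eqref{eq:track} satisfy
\[
\norm{\bs-\nabla f(\y)}\le r\qquad\text{and}\qquad r^+\le(1-p)\,r+\Big(\beta+\frac{2\alpha L}p\Big)\norm{\x-\y}.
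\]
\end{lemma}

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:sc} hold and let $\mu>2\beta$. Then the update \eqref{eq:local} satisfies
\[
\Big(1+\frac\sigma\mu\Big)\Phi(\x)\le\Phi(\y)+\frac1\mu\norm{\bs-\nabla f(\y)}^2-\frac\mu4\norm{\x-\y}^2 .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:dane}}

Put
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\mu_0}5=\frac{\sigma+\beta}p+\frac{2\alpha L}{p^2}\le\frac{2L}{p^2},
\end{equation}
where the inequality uses $\sigma+\beta\le L$ and $p+2\alpha\le2$. We show that the potential
\[
V=\Phi(\bJ\y)+\frac{r^2}{p\Lambda}
\]
satisfies $(1+\sigma/\mu)V^+\le V$.

\paragraph{Step 1: the optimality gap.} By \eqref{eq:avg}, the definition of $r$, and \eqref{eq:Lambda},
\[
\Phi(\bJ\y^+)=\Phi(\bJ\x)\le\Phi(\x),\qquad
\Phi(\y)\le\Phi(\bJ\y)+\frac{p^2r^2}{8L}\le\Phi(\bJ\y)+\frac{r^2}{4\Lambda}.
\]
Insert these bounds in Lemma~\ref{lem:local}. Since $\norm{\bs-\nabla f(\y)}\le r$ and $\mu\ge5\Lambda>2\beta$, we get
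\begin{equation}\label{eq:one}
\Big(1+\frac\sigma\mu\Big)\Phi(\bJ\y^+)\le\Phi(\bJ\y)+\frac{r^2}{2\Lambda}-\frac{5\Lambda}4\norm{\x-\y}^2 .
\end{equation}

\paragraph{Step 2: the network error.} Lemma~\ref{lem:network} gives $r^+\le(1-p)r+p\Lambda\norm{\x-\y}$. By convexity of the square, $(r^+)^2\le(1-p)r^2+p\Lambda^2\norm{\x-\y}^2$. Moreover $\mu\ge5\Lambda\ge5\sigma/p$, so $(1+\sigma/\mu)(1-p)\le1-p/2$ and $1+\sigma/\mu\le5/4$. Therefore
\begin{equation}\label{eq:two}
\Big(1+\frac\sigma\mu\Big)\frac{(r^+)^2}{p\Lambda}\le\frac{r^2}{p\Lambda}-\frac{r^2}{2\Lambda}+\frac{5\Lambda}4\norm{\x-\y}^2 .
\end{equation}

Adding \eqref{eq:one} and \eqref{eq:two} gives $(1+\sigma/\mu)V^+\le V$. Finally, the first entry of $\err_t$ has square at most $2V/\sigma$ by \eqref{eq:sc}. The other two entries are at most $r/L$, and $r^2/L^2\le p\Lambda V/L^2\le2V/(pL)$. Hence
\[
\err_t^2\le\frac{2V^{(t)}}{p\sigma}\le\frac{2V^{(1)}}{p\sigma}\Big(\frac\mu{\sigma+\mu}\Big)^{t-1},
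\]
which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:recover}}

By \eqref{eq:Lambda}, $\sigma+\mu_0\le41L/(1-\alpha)^2$, so Theorem~\ref{thm:dane} applies in (i) and (iii). In both cases $\theta_i\ge1-\frac{\sigma}{\sigma+\mu}$, and thus $\rho\le\frac{1+\theta_i}2\le\rho_i$.

In (ii) and (iv), $\alpha\le1/2$ and $\alpha L\le\sigma/2$, so $\sigma+\mu_0\le101\sigma+20\beta$. This is at most $360(\sigma+\beta^2/\sigma)$ because $2\beta\le\sigma+\beta^2/\sigma$, and at most $360L(\beta/\sigma+1)$ because $\sigma\le L$. Theorem~\ref{thm:dane} then gives the iteration counts. The stated $K$ suffices because $\alpha_0^K\le e^{-K(1-\alpha_0)}$. \qed

\section{Proof of Theorem~\ref{thm:vr}}\label{app:vr}

Let $\psi(\bu)=2\sigma(f(\bu)-f(\yopt))$ for SVRG, and $\psi(\bu)=\norm{\nabla f(\bu)}^2$ for SARAH, where $f$ is quadratic. In both cases $\psi$ is convex and $2L^2$-smooth, and \eqref{eq:sc} gives
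\begin{equation}\label{eq:psi}
\sigma^2\norm{\bu-\yopt}^2\le\psi(\bu),\qquad\text{hence}\qquad\sigma^2\norm{\bu-\bw}^2\le2\psi(\bu)+2\psi(\bw).
\end{equation}
Write $\Psi(\x)=\sum_j\psi(\x_j)$. Expectations are conditional on the history up to the computation of $\y$ and $\bs$. The following substitute for Lemma~\ref{lem:local} is proved in Appendix~\ref{app:epoch}.

\begin{lemma}\label{lem:epoch}
Under the hypotheses of Theorem~\ref{thm:vr}, $\ \EE\Psi(\x)\le\frac14\Psi(\y)+5\norm{\bs-\nabla f(\y)}^2$.
\end{lemma}

Let $P=\Psi(\bJ\y)$. Applying \eqref{eq:avg} to $\psi$ gives $P^+\le\Psi(\x)$ and $\Psi(\y)\le P+L^2\norm{\y-\bJ\y}^2\le P+r^2/16$. By Lemmas~\ref{lem:network} and~\ref{lem:epoch},
\[
\EE P^+\le\EE\Psi(\x)\le0.25P+5.02\,r^2 .
\]
The bounds on $\alpha$ and $\beta$ turn Lemma~\ref{lem:network} into $r^+\le0.508\,r+0.063\,\sigma\norm{\x-\y}$. Squaring with $(a+b)^2\le2a^2+2b^2$ and using \eqref{eq:psi},
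\[
\EE(r^+)^2\le0.52\,r^2+0.016\big(\EE\Psi(\x)+\Psi(\y)\big)\le0.02P+0.61\,r^2 .
\]
Consequently
\[
\EE\big[P^++25(r^+)^2\big]\le0.75P+20.27\,r^2\le\tfrac56\big(P+25r^2\big).
\]
Since $\sigma^2\err_t^2\le P+25r^2$, the theorem follows by taking total expectations and iterating. \qed

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

The first claim holds because $\bs-\nabla f(\y)=\bh+G(\y)-G(\bJ\y)$ and $\beta\le2L/p$.

For the second claim, \eqref{eq:track} gives $\bs^+-\nabla F(\y^+)=\bA\bs-\nabla F(\y)$. Hence $\bJ(\bs-\nabla F(\y))$ keeps its initial value $\bm0$. Also $\bJ G(\bJ\y)=\bm0$, because $f$ is the average of the $f_j$. Thus $\bJ\bh=\bm0$, and $\norm{\bA\bh}\le\alpha\norm{\bh}$ by \eqref{eq:mix}.

Now substitute $\bs=\bh+\nabla F(\y)-G(\bJ\y)$ in $\bh^+=\bA\bs-\nabla F(\y)+G(\bJ\x)$ to obtain
\begin{align*}
\bh^+&=\bA\bh+(\bA-\bI)\big(\nabla F(\y)-G(\bJ\y)\big)+G(\bJ\x)-G(\bJ\y)\\
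&=\bA\bh+(\bA-\bI)\big(\nabla F(\y)-\nabla F(\bJ\y)\big)+G(\bJ\x)-G(\bJ\y).
\end{align*}
The second line holds because $\nabla f(\bJ\y)$ has equal blocks, so $\bA-\bI$ annihilates it. We also have $\y^+-\bJ\y^+=(\bA-\bJ)(\x-\bJ\y)$. Taking norms,
\begin{align*}
\norm{\bh^+}&\le\alpha\norm{\bh}+2L\norm{\y-\bJ\y}+\beta\norm{\x-\y},\\
\norm{\y^+-\bJ\y^+}&\le\alpha\norm{\y-\bJ\y}+\alpha\norm{\x-\y}.
\end{align*}
Add $2L/p$ times the second inequality to the first, and use $\alpha\le\alpha+p=1-p$. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $\be=\bs-\nabla f(\y)$. The optimality condition of \eqref{eq:local} is $\nabla F(\x)-\nabla F(\y)+\bs+\mu(\x-\y)=\bm0$, that is,
\[
\nabla f(\x)+\mu(\x-\y)=G(\y)-G(\x)-\be .
\]
The left side would vanish for an exact proximal step on $f$. The right side has squared norm at most $2\beta^2\norm{\x-\y}^2+2\norm{\be}^2$. Using convexity of $\Phi$, expanding the square, and applying \eqref{eq:sc}, we find
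\begin{align*}
2\mu\big(\Phi(\y)-\Phi(\x)\big)&\ge-2\mu\ip{\nabla f(\x)}{\x-\y}\\
&=\norm{\nabla f(\x)}^2+\mu^2\norm{\x-\y}^2-\norm{\nabla f(\x)+\mu(\x-\y)}^2\\
&\ge2\sigma\Phi(\x)+(\mu^2-2\beta^2)\norm{\x-\y}^2-2\norm{\be}^2 .
\end{align*}
Since $\mu^2-2\beta^2\ge\mu^2/2$, dividing by $2\mu$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}

It suffices to treat one agent $j$. In this section $\x,\y,\bs\in\RR^d$ denote its blocks, and $\be=\bs-\nabla f(\y)$. Let
\[
\varphi(\bu)=f_j(\bu)-\ip{\nabla f_j(\y)-\bs}{\bu}+\text{const},
\]
with the constant chosen so that $\varphi(\y)=f(\y)$. Then $\nabla\varphi(\y)=\bs$, and the gradient of $\varphi-f$ is $\beta$-Lipschitz. Hence
\begin{equation}\label{eq:compare}
\norm{\nabla\varphi(\bu)-\nabla f(\bu)-\be}\le\beta\norm{\bu-\y},\qquad
|\varphi(\bu)-f(\bu)-\ip{\be}{\bu-\y}|\le\tfrac\beta2\norm{\bu-\y}^2 .
\end{equation}
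The inner loop is one ordinary epoch of SVRG or SARAH on $\varphi$. We estimate its progress as in \cite{svrg,sarah}, and pass from $\varphi$ to $f$ by \eqref{eq:compare}. Let $\bw$ minimize $\varphi$, put $D(\bu)=\varphi(\bu)-\varphi(\bw)$, and define $\bu^{S+1}=\bu^S-\delta\bv^S$.

\subsection{SVRG}

For $k\ge1$, write
\[
\bv^k=\big[\nabla\ell(\bu^k;\bz)-\nabla\ell(\bw;\bz)\big]-\big[\nabla\ell(\y;\bz)-\nabla\ell(\bw;\bz)-\bs\big].
\]
Over the fresh sample $\bz$, the first bracket has mean $\nabla\varphi(\bu^k)$ and the second has mean zero. Averaging \eqref{eq:smooth} over $\bz$ gives $\EE_{\bz}\norm{\nabla\ell(\bu;\bz)-\nabla\ell(\bw;\bz)}^2\le2LD(\bu)$. Centering does not increase a second moment, so $\EE_{\bz}\norm{\bv^k}^2\le4L(D(\bu^k)+D(\y))$. By convexity of $\varphi$,
\[
\EE_{\bz}\norm{\bu^{k+1}-\bw}^2\le\norm{\bu^k-\bw}^2-2\delta(1-2L\delta)D(\bu^k)+4L\delta^2D(\y).
\]
The first step is an exact gradient step on $\varphi$, so $\norm{\bu^1-\bw}^2\le\norm{\y-\bw}^2\le2D(\y)/\sigma$. Summing over $k=1,\dots,S$ yields
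\[
\EE D(\x)\le\frac{(\sigma\delta S)^{-1}+2L\delta}{1-2L\delta}\,D(\y)\le\nu D(\y),\qquad\nu=\frac1{20}.
\]
As $\varphi(\bw)\le\varphi(\yopt)$, it follows that $\EE\varphi(\x)\le\nu\varphi(\y)+(1-\nu)\varphi(\yopt)$. Apply \eqref{eq:compare} at $\x$ and $\yopt$, multiply by $2\sigma$, and then use Young's inequality and \eqref{eq:psi}:
\begin{align*}
\EE\psi(\x)&\le\nu\psi(\y)+\EE\Big[2\sigma\norm{\be}\big(\norm{\x-\yopt}+\nu\norm{\y-\yopt}\big)+\sigma\beta\big(\norm{\x-\y}^2+\norm{\y-\yopt}^2\big)\Big]\\
&\le\Big(\frac12+\frac{2\beta}\sigma\Big)\EE\psi(\x)+\Big(2\nu+\frac{3\beta}\sigma\Big)\psi(\y)+(2+\nu)\norm{\be}^2 .
\end{align*}
Thus $0.49\,\EE\psi(\x)\le0.115\,\psi(\y)+2.05\norm{\be}^2$, which implies the claim.

\subsection{SARAH}

Let $\bq^k=\bv^k-\bv^{k-1}=\nabla\ell(\bu^k;\bz)-\nabla\ell(\bu^{k-1};\bz)$. Adding the left inequality of \eqref{eq:smooth} to its copy with the two points exchanged gives $\norm{\bq^k}^2\le-\delta L\ip{\bq^k}{\bv^{k-1}}$. Since $\delta L\le1$,
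\[
\norm{\bv^{k-1}}^2-\norm{\bv^k}^2=-2\ip{\bq^k}{\bv^{k-1}}-\norm{\bq^k}^2\ge\frac{\norm{\bq^k}^2}{\delta L},
\]
and so $\sum_{k=1}^S\norm{\bq^k}^2\le\delta L\norm{\bs}^2$. The sequence $\bv^k-\nabla\varphi(\bu^k)$ is a martingale that starts at zero, and its increments are the $\bq^k$ minus their conditional means. Therefore $\EE\norm{\bv^k-\nabla\varphi(\bu^k)}^2\le\delta L\norm{\bs}^2$. By smoothness and $\delta L\le1$,
\[
D(\bu^{k+1})\le D(\bu^k)-\frac\delta2\norm{\nabla\varphi(\bu^k)}^2+\frac\delta2\norm{\bv^k-\nabla\varphi(\bu^k)}^2 .
\]
The case $k=0$ and \eqref{eq:sc} give $D(\bu^1)\le D(\y)\le\norm{\bs}^2/(2\sigma)$. Summing over $k=1,\dots,S$ yields
\[
\EE\norm{\nabla\varphi(\x)}^2\le\Big(\frac1{\sigma\delta S}+\delta L\Big)\norm{\bs}^2\le0.07\big(\psi(\y)+\norm{\be}^2\big).
\]
By \eqref{eq:compare}, $\psi(\x)\le3\norm{\nabla\varphi(\x)}^2+3\norm{\be}^2+3\beta^2\norm{\x-\y}^2$, and by \eqref{eq:psi} the last term is at most $0.01(\psi(\x)+\psi(\y))$. Thus $0.99\,\EE\psi(\x)\le0.22\,\psi(\y)+3.21\norm{\be}^2$, which implies the claim. \qed

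\end{document}
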